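# Greedy Learning of Graphical Models without Degree, Girth or Decay Assumptions: A Dichotomy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Greedy minimization of conditional entropy is known to learn sparse, non-degenerate graphical models. This paper determines what it can learn when the graph is unrestricted. Fix any family of interactions on a finite alphabet, and allow arbitrary graphs, node potentials and hidden nodes. We show that exactly one of two things happens. Either a greedy algorithm learns every resulting distribution on $p$ visible nodes, to Kullback–Leibler error $\epsilon$ per node, with $O(\log p)$ samples and $O(p^2\log p)$ time, or every estimator needs $2^{\Omega(p)}$ samples.**

**The main step is a structure theorem. Every totally positive distribution is within divergence $\epsilon p$ of a Bayesian network whose in-degree does not depend on $p$. Moreover, almost all of its nodes have approximate Markov blankets of bounded size, and the greedy algorithm finds them.**

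## I. Introduction

Graphical models describe a joint distribution through local interactions. A basic question is which families of such models can be learned quickly from few samples. Chow and Liu [1] answered it for trees. Netrapalli et al. [2] extended their entropy-based approach to graphs of large girth, and Ray, Sanghavi and Shakkottai [3] removed the girth requirement. The analysis in [3] assumes that each neighbor lowers the conditional entropy by a fixed amount, which forces the degree to be bounded. It also uses correlation decay to shorten the search.

These assumptions are fragile, since one hidden node can make the Markov graph of the visible nodes complete. We therefore restrict only the *type* of interaction, and ask for a sparse model that predicts almost as well as the true one.

### A. Main Contributions

**Example:** Consider a ferromagnetic Ising model on the complete graph, with couplings of order $1/p$, at low temperature. It has girth three and degree $p-1$, its correlations do not decay, and its non-degeneracy parameter tends to zero. Still, a bounded number of spins predicts any other spin nearly optimally. We show that this happens for every totally positive distribution, a class with $2^p-1$ free parameters already in the binary case.

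- In a random order of the nodes, a bounded number of predecessors carries nearly all the information about a typical node. Most nodes also have approximate Markov blankets of bounded size (Theorem 1).
- The forward greedy step of [2], [3] finds such sets with $O(\log p)$ samples in $O(p^2\log p)$ time (Theorem 2). This order of samples is necessary (Proposition 1).
- Over any finite alphabet, the greedy algorithm learns every family of interactions that can be learned from subexponentially many samples (Theorem 3).

### B. Related Work

*Greedy and convex methods.* Bresler [4], Hamilton et al. [5] and Klivans and Meka [6] dispense with correlation decay. They need a fully observed model with bounded degree or bounded total interaction at each node.

*Hidden nodes.* Bresler et al. [7] and Goel [8] learn sparse ferromagnetic models with hidden nodes greedily. Our use of the FKG inequality to compare the greedy set with a given small set is in their spirit. Our main task is to prove that a good small set exists. Moitra et al. [9] learn to sample from models with hidden nodes at high temperature.

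*Total positivity.* Lauritzen et al. [10] study maximum likelihood for totally positive binary distributions. The closest result to ours is by Soloff et al. [11]. They obtain per-node loss $O(\sqrt{\log p/n})$ without sparsity, for totally positive *Gaussians* whose correlations are bounded away from one.

*Tools.* Conditioning on random nodes to reduce correlations comes from [12], [13]. Our guides (Lemma 5) adapt the sequential variational formulation that Liu and Yin [14] use for approximate counting. Lemma 6 is Friedgut's argument [15] with the discretization of Bourgain et al. [16]. The dividing line in Theorem 3 was identified by Chen et al. [17] for approximate counting.

Section II defines the problem and Section III gives the algorithm. Section IV states the conditions and the main lemmas, Section V the theorems, and Section VI a comparison. Proofs are in the Appendix.

## II. Brief Review: Graphical Models

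Let $X=(X_i)_{i\in V}$ have distribution $P$ on $\mathcal X^p$, with $\mathcal X$ finite and $p\ge2$. Logarithms are natural, $h$ is the binary entropy, and $C$ denotes absolute constants.

**Interaction families:** Let $\Gamma$ be a set of nonnegative rational-valued functions on powers of $\mathcal X$. A *$\Gamma$-function* is obtained by multiplying finitely many factors and then summing out some variables, the hidden nodes. Each factor is a member of $\Gamma$ applied to any tuple of variables, or any nonnegative rational function of one variable. Let $\mathcal M_p(\Gamma)$ be the set of distributions on $\mathcal X^p$ proportional to a $\Gamma$-function.

**Learning problem:** Given $n$ independent samples, output $\widehat Q$ with $\mathbb E\,\mathrm{KL}(P\|\widehat Q)\le\epsilon p$. If the nodes are ordered and $D_i$ is a set of predecessors of $i$, then

$$\mathrm{KL}\Big(P\,\Big\|\prod_iP(x_i|x_{D_i})\Big)=\sum_iH(X_i|X_{D_i})-H(X).\tag{1}$$

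## III. Greedy Algorithm

**Main idea:** By (1), the conditional entropy of each node can be minimized separately. We run the $Greedy$ routine of [2], [3] with the predecessors in a random order as the candidate set. Hats on $P$ and $H$ denote empirical quantities.

**Algorithm 1** $GreedyDAG(\nu)$

1. Order $V$ uniformly at random, and let $S_i$ be the set of predecessors of $i$.
2. For each $i$, start with $\widehat N(i)=\emptyset$. While some $j\in S_i$ lowers $\widehat H(X_i|X_{\widehat N(i)})$ by more than $\nu/2$, add the best such $j$.
3. Output $\widehat Q(x)=\prod_i\big[(1-\nu)\widehat P(x_i|x_{\widehat N(i)})+\nu/|\mathcal X|\big]$, using the uniform law for unseen parent values.

The output can be evaluated and sampled in time $O(p)$.

## IV. Sufficient Conditions for Learning

### A. Total Positivity

**(TP)** The alphabet of each node can be totally ordered so that $P(x\vee y)P(x\wedge y)\ge P(x)P(y)$ for all $x,y$.

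The orders may differ between nodes and are unknown to the algorithm. Examples include ferromagnetic Ising models with arbitrary fields, hard-core models on bipartite graphs, and random-cluster measures with $q\ge1$.

Condition (TP) passes to marginals and conditionals [18]. It implies that increasing functions have nonnegative covariance [19]. We use three consequences.

- **(F1)** If $\varphi$ is increasing, so is $\mathbb E[\varphi|X_S]$.
- **(F2)** For increasing $\varphi,\psi$, the quantity $\mathbb E\,\mathrm{Cov}(\varphi,\psi|X_S)$ is non-increasing in $S$.
- **(F3)** For increasing $\{0,1\}$-valued $\varphi,\psi_1,\dots,\psi_r$, we have $\mathrm{Var}\,\mathbb E[\varphi|\psi_1,\dots,\psi_r]\le\sum_l\mathrm{Cov}(\varphi,\psi_l)$.

Here (F2) follows from (F1) and the law of total covariance. Fact (F3) is Newman's argument [20]: if $g$ is the conditional expectation, then $\sum_l\psi_l-g$ is increasing and $\mathrm{Var}\,g=\mathrm{Cov}(\varphi,g)$.

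### B. Weak Log-Supermodularity

Following [17], $\Gamma$ is *weakly log-supermodular* if every two-variable $\Gamma$-function $G$ satisfies, for all $a,b\in\mathcal X$,

$$G(a,a)G(b,b)\ge G(a,b)G(b,a)\quad\text{or}\quad G(a,a)=G(b,b)=0.\tag{2}$$

**Fact 1 ([17], building on [21], [22])** *If $\Gamma$ is weakly log-supermodular, then every product of factors as in Section II satisfies (TP), with orders that may depend on the product.*

In the terminology of [17], the language has an STP/MJN multimorphism, and each instance is equivalent to one with a multisorted total-order multimorphism. We use Fact 1 only in Theorem 3.

### C. Local Prediction

In this subsection $P$ is a strictly positive distribution on $\{0,1\}^V$ that satisfies (TP) in the usual order.

An *observation* of node $j$ with *strength* $\sigma\in(0,1)$ is a bit $Y$ with $\mathbb P(Y=1|X)=\kappa+\sigma X_j$, where $\kappa=(1-\sigma)/2$. Observations are independent given $X$, and adjoining them preserves (TP). For a collection $\mathcal F$ of random variables and a *level* $a\in[0,1]$, put $m_i(\mathcal F)=\mathbb E[X_i|\mathcal F]$ and

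$$u_i(a;\mathcal F)=\mathbb E(m_i(\mathcal F)-a)_+=\max_F\mathbb E[(X_i-a)1_F].$$

The maximum is over events determined by $\mathcal F$. This value grows with $\mathcal F$, and it is non-increasing and 1-Lipschitz in $a$. Let $u_i^L(a)$ be the largest $u_i(a;X_D)$ with $i\notin D$ and $|D|\le L$.

Let $\pi$ be a distribution on $V$ and $\sigma\le1/2$. A *$(\pi,\sigma)$-stream* consists of independent *sites* $v_1,v_2,\ldots\sim\pi$ and fresh observations $Y_s$ of $v_s$ with strength $\sigma$. Put $\mathcal F_s=(Y_1,\dots,Y_s)$. The symbols $\mathbb E,m_i,u_i$ refer to fixed sites. The symbols $\overline{\mathbb E},\overline{\mathbb P}$ also average over the sites and an independent node $i\sim\pi$.

For an integer $M\ge2$, call $t$ an *$M$-plateau* if

$$\overline{\mathbb E}\big(m_i(\mathcal F_{M^3t})-m_i(\mathcal F_t)\big)^2\le1/M.$$

Martingale increments are orthogonal. Hence for every integer $t_*\ge1$, one of the times $t_*M^{3j}$, $0\le j<M$, is an $M$-plateau.

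A *$w$-grid*, with $1/w$ an integer, is a translate of $w\mathbb Z$. It cuts $[0,1]$ into right-closed cells. Let $c_i$ be the cell containing $m_i(\mathcal F_t)$. The first lemma says that non-local information reaches a node only through this cell.

**Lemma 1** *Given $w,\sigma$, there is $M_0$ such that for all $M\ge M_0$, $\Lambda\ge1$ and $\sigma'<1$ there is $L$ with the following property. Let $t$ be an $M$-plateau of a $(\pi,\sigma)$-stream, and fix a $w$-grid. Let $A$ be a set of observations of strength at most $\sigma'$, of which at most $\Lambda t\pi_j$ observe node $j$. Fix subsets $A_i\subseteq A$. With $\overline{\mathbb P}$-probability at least $1-w$, there is a set $J$ of at most $L$ observations from $A_i$ and $\mathcal F_{(M+1)t}$ such that*

$$u_i(a;Y_J,c_i)\ge u_i(a;A_i)-3w\quad\text{for all }a.$$

Lemma 1 cannot simply be iterated, because its error would accumulate over $\log p$ scales. The next lemma prevents this.

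Call an event $F$ *$\eta$-screened for $i$* if $\mathbb E\,\mathrm{Cov}(X_i,1_F|X_D)\le\eta$ for some $D\not\ni i$ with $|D|\le\eta^{-2}$. Call a level $a$ *opaque* for $i$ if $\{m_i(\mathcal F_t)>a\}$ is not $\eta$-screened for $i$. At opaque levels, further observations are almost useless.

**Lemma 2** *For each $\eta\in(0,1)$ and all sufficiently small $\sigma$, the following holds. Let $t$ be an $M$-plateau of a $(\pi,\sigma)$-stream, with $M\ge\sigma^{-100}$. Let $A$ be a set of observations, let $n_0\ge\max(|A|,M^3t)$, and let $B$ be a set of nodes with $\pi_i\le\sigma^{100}/n_0$ for $i\in B$. Then*

$$\overline{\mathbb E}\Big[1_{i\in B}\int_{a\text{ opaque}}\big(u_i(a;A,\mathcal F_{M^3t})-u_i(a;\mathcal F_t)\big)\,da\Big]\le\sigma^{1/8}.$$

Together these give a bound that does not involve the number of scales.

**Lemma 3** *For each $\epsilon>0$ there are $\rho_0,L$ such that, for every nonempty set $A$ of observations of strength at most $1/2$, all but $\rho_0|A|$ nodes satisfy $u_i(a;A)\le u_i^L(a)+\epsilon$ for all $a$.*

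## V. Main Result

**Theorem 1 (Structure)** *For every $\epsilon>0$ there is $L=L(\epsilon,|\mathcal X|)$ such that every distribution satisfying (TP), on any number of nodes, has the following properties.*

*1) If $S_i$ is the set of predecessors of $i$ in a uniformly random order, then*

$$\mathbb E\sum_i\min_{D\subseteq S_i,\,|D|\le L}H(X_i|X_D)\le H(X)+\epsilon p.$$

*2) There are sets $D_i\not\ni i$ of size at most $L$ with $\sum_iI(X_i;X_{V\setminus i}|X_{D_i})\le\epsilon p$.*

The averaging over nodes is needed. The center of an Ising star with couplings $p^{-1/2}$ has no approximate blanket of bounded size.

**Theorem 2 (Sample complexity and run-time)** *For every $\epsilon>0$ there are $\nu,K$, depending only on $\epsilon$ and $|\mathcal X|$, such that under (TP) and with $n\ge K\log p$ samples:*

*1) $GreedyDAG(\nu)$ satisfies $\mathbb E\,\mathrm{KL}(P\|\widehat Q)\le\epsilon p$.*

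*2) Step 2, run with $S_i=V\setminus i$, returns sets with $\mathbb E\sum_iI(X_i;X_{V\setminus i}|X_{\widehat N(i)})\le\epsilon p$.*

*In both cases $|\widehat N(i)|\le2\log|\mathcal X|/\nu$ and the run-time is $O(np^2)$.*

**Theorem 3 (Dichotomy)** *Let $\Gamma$ be any interaction family.*

*1) If $\Gamma$ is weakly log-supermodular, Theorem 2 applies to every $P\in\mathcal M_p(\Gamma)$.*

*2) Otherwise, every estimator using $n\le2^{p/2-3}$ samples has $\mathbb E\,\mathrm{KL}(P\|\widehat Q)\ge p/6$ for some $P\in\mathcal M_p(\Gamma)$.*

**Proposition 1** *For even $p$, every estimator has $\mathbb E\,\mathrm{KL}(P\|\widehat Q)\ge\frac p2\log2-2^n\log(p+1)$ for some binary $P$ satisfying (TP).*

## VI. Performance Comparison

### A. Comparison with structure learning algorithms

The algorithms of [3]–[8] recover a graph exactly and assume that it is sparse or has bounded width. Theorem 2 has an approximate goal and proves the sparsity it needs. Its constants do not depend on the degree, the order or strength of the interactions, or the number of hidden nodes. Unlike [11], it assumes no parametric form and allows perfect correlations.

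### B. Limitations

Our bound on $L(\epsilon,|\mathcal X|)$ is effective but of tower type. The theorems settle the order of the sample size in $p$, and do not give practical sample sizes. The guarantee concerns log-loss per node, and we make no claim about total variation or transportation distance. The lower bound in Theorem 3 uses exponentially many hidden nodes.

## Appendix

### A. Three tools

We keep the setting of Section IV-C. Write $m_i(s)=m_i(\mathcal F_s)$, and write $m_i(y)$ for the posterior mean when the observations take the values $y$. Put

$$C_{ik}(s)=\mathrm{Cov}(X_i,X_k|\mathcal F_s)\in[0,\tfrac14],\qquad\xi_i(s)=\sum_k\pi_kC_{ik}(s).$$

If $v_{s+1}=k$ and $q=\kappa+\sigma m_k(s)\in[\frac14,\frac34]$, then

$$m_i(s+1)-m_i(s)=\sigma C_{ik}(s)\frac{Y_{s+1}-q}{q(1-q)}.\tag{3}$$

The absolute value of this increment lies between $\sigma C_{ik}(s)$ and $4\sigma C_{ik}(s)\le\sigma$.

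**Lemma 4**

*(a) Let $Z\in\{0,1\}^s$ be random, and let $\bar Z$ be its average entry. Let $\Delta$ be the mean divergence of its law from that of $\mathcal F_s$, given $v_1,\dots,v_s$. Then*

$$\big|\overline{\mathbb E}[\kappa+\sigma m_i(Z)-\bar Z]\big|\le\sqrt{\Delta/(2s)}.$$

*In particular, overwriting the last $r$ entries of $\mathcal F_s$ changes $\overline{\mathbb E}m_i$ by at most $2\sigma^{-1}\sqrt{r/s}$.*

*(b) $\sum_{s\ge s_0}\overline{\mathbb E}\,\xi_i(s)^2\le1/(4\sigma^4s_0)$, and $\overline{\mathbb E}(\mathbb E\,\xi_i(t))^2\le\sigma^{-4}t^{-2}$.*

*(c) Let $\mathcal G$ consist of at most $n_0$ nodes or outside observations, chosen as a function of $v_1,\dots,v_T$. For $T'>T$, some $s\in[T,T')$ satisfies*

$$\overline{\mathbb E}\big(m_i(\mathcal G,\mathcal F_s)-m_i(s)\big)^2\le\frac{n_0}{\sigma^2(T'-T)}.$$

*Proof:* Put $\bar X=\sum_k\pi_kX_k$. Given $X$, and averaging over the sites, the $Y_s$ are independent with mean $\kappa+\sigma\bar X$.

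(a) By Hoeffding's lemma, $\kappa+\sigma\bar X-\bar Y$ has moment generating function at most $e^{\lambda^2/(8s)}$. By Jensen's inequality, so does its conditional expectation given the sites and $\mathcal F_s$. The Donsker–Varadhan inequality gives the claim. Overwriting $r$ entries gives $\Delta\le r\log4$ and moves $\bar Z$ by at most $r/s$.

(b) The estimator $(\bar Y-\kappa)/\sigma$ shows that $\overline{\mathbb E}\,\mathrm{Var}(\bar X|\mathcal F_{s_0})\le1/(4\sigma^2s_0)$. By (3), step $s+1$ lowers this variance by at least $\sigma^2\overline{\mathbb E}\xi_i(s)^2$. For the second bound, sum over $t/2\le s\le t$ and note that $\mathbb E\xi_i(s)$ is non-increasing by (F2).

(c) The informations $I(\mathcal G;Y_{s+1}|\mathcal F_s)$ sum to at most $n_0\log2$. By Pinsker's inequality, the mean of each is at least $2\sigma^2$ times the stated quantity. ∎

Let $U_1,U_2,\dots$ be independent uniform variables on $[0,1]$. A *guide* is a sequence $z_1,\dots,z_s\in[0,1]$ in which $z_k$ depends on the sites, on side information independent of $U$, and on $U_1,\dots,U_{k-1}$. Its *output* is $Z_k=1\{U_k\le z_k\}$. With $P_s$ the law of $\mathcal F_s$ given the sites, define

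$$\mathrm{cost}(z)=\overline{\mathbb E}\Big[-\log P_s(Z)-\sum_kh(z_k)\Big].$$

**Lemma 5** *The output of a guide has $\Delta\le\mathrm{cost}(z)$. Any two guides satisfy*

$$\mathrm{cost}(z\vee z')+\mathrm{cost}(z\wedge z')\le\mathrm{cost}(z)+\mathrm{cost}(z'),$$

$$|\mathrm{cost}(z)-\mathrm{cost}(z')|\le\sum_k\overline{\mathbb E}\big[2|z_k-z_k'|+h(|z_k-z_k'|)\big].$$

*Proof:* The entropy of $Z$ given the sites is at least $\sum_k\overline{\mathbb E}h(z_k)$, which gives the first claim. The outputs of $z\vee z'$ and $z\wedge z'$ are $Z\vee Z'$ and $Z\wedge Z'$. The $h$-terms on the two sides agree, so the second claim is (TP). For the third, flipping one entry changes $\log P_s$ by at most $\log3$, and $|h(x)-h(y)|\le h(|x-y|)$. ∎

For a non-increasing function $f(U)\in[0,1]$, let $\mathrm{Inf}_k=\mathbb E[f|_{U_k=0}-f|_{U_k=1}]$.

**Lemma 6** *For every set $J$ of coordinates and every integer $\ell\ge1$,*

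$$\mathbb E\,\mathrm{Var}(f|U_J)\le\frac1\ell\sum_k\mathrm{Inf}_k+3^\ell\sum_{k\notin J}\mathrm{Inf}_k^{3/2}.$$

*Proof:* Expand $f$ in the Walsh basis of the binary digits of the $U_k$. Let $\partial_bf$ be half the difference of $f$ along digit $b$. For the $j$th digit of $U_k$, monotonicity gives $\|\partial_bf\|_1\le2^{-j}\mathrm{Inf}_k$. The Fourier weight above degree $\ell$ is at most $\ell^{-1}\sum_b\|\partial_bf\|_1$. By the Bonami inequality, the weight of degree at most $\ell$ involving $b$ is at most $3^\ell\|\partial_bf\|_{4/3}^2\le3^\ell\|\partial_bf\|_1^{3/2}$. Sum this over the digits of the coordinates outside $J$. ∎

To *generate* observations from $U$ means to set $Y_k=1\{U_k\le\mathbb P(Y_k=1|\text{past})\}$ in sequence. By (F1), an increasing function $\varphi$ of them is non-increasing in $U$, with

$$\mathrm{Inf}_k=\mathbb E\,\frac{\mathrm{Cov}(\varphi,Y_k|\text{past})}{\mathrm{Var}(Y_k|\text{past})}.\tag{4}$$

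### B. Proof of Lemma 1

Let $\theta=\mathcal F_t$, and let $K$ be the next $Mt$ positions of the stream. Let $\omega$ consist of $\theta$ and the $M^2t$ observations after $K$. A *key* is a possible value of $(\theta,Y_K)$.

Take $N$ *references* $\omega^1,\dots,\omega^N$. These are independent copies of $\omega$ given the sites, with initial parts $\theta^r$. The constants are chosen in the order $N,M,\tau,Q',\tau'$. We write $o(1)$ for a quantity that tends to zero as $M\to\infty$, at a rate depending only on $\sigma$.

*Step 1: a sandwich of keys.* For $k\in K$, let $\beta_k^+(\omega)$ be the probability that $Y_k=1$ given $\omega$ and given that all other entries in $K$ equal 1. Define $\beta_k^-(\omega)$ with 0 in place of 1. If $Y_K$ is generated given $\omega$, *in any order*, then the threshold used at $k$ lies in $[\beta_k^-,\beta_k^+]$. So does $\kappa+\sigma m_{v_k}(\omega)$. Lemma 4(a) gives $\overline{\mathbb E}(\beta_k^+-\beta_k^-)=o(1)$.

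Generate keys $y^0$ and $y^r$ from $\omega$ and $\omega^r$, in the natural order and with the same $U$. Each is the output of a guide that copies its first $t$ entries. By the plateau property, each guide has cost

$$H(\theta,Y_K)-H(Y_K|\omega)\le t+Mt\,h(M^{-1/2})=o(1)Mt,$$

where entropies are averaged over the sites.

Define $y^+$ to be 1 on the first $t$ positions and $1\{U_k\le\beta_k^+(\omega)\vee\beta_k^+(\omega^r)\}$ on $K$. Define $y^-$ with $0,\beta^-,\wedge$ instead. The guide of $y^+$ differs from the maximum of the two guides by $o(1)$ per entry on average. By Lemma 5, its cost is $o(1)Mt$. Lemma 4(a) and the plateau property now give

$$\overline{\mathbb E}\,m_i(y^+)=\overline{\mathbb E}\,[m_i(\theta)\vee m_i(\theta^r)]+o(1).$$

Pointwise, $m_i(y^+)\ge m_i(y^0)\vee m_i(y^r)$, and the right side is within $o(1)$ of $m_i(\theta)\vee m_i(\theta^r)$ in $L^1$. Hence so is $m_i(y^+)$. The same argument applies to $y^-$. Thus $\mathrm{gap}_r=m_i(y^+)-m_i(y^-)$ satisfies

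$$\overline{\mathbb E}\big(\mathrm{gap}_r-|m_i(\theta)-m_i(\theta^r)|\big)_+=o(1).\tag{5}$$

*Step 2: a small set for the references.* Put

$$J_r=\{k\in A_i\cup K:\mathrm{Cov}(X_i,Y_k|\theta=\theta^r)>\tau\},\qquad S=A_i\cap\bigcup_rJ_r.$$

By Lemma 4(b), the sum of these covariances over $A_i\cup K$ has mean at most $Q=(\Lambda+M)\sigma^{-2}$. For $T\subseteq A$, let $g_T(y,x)$ be the posterior mean of $X_i$ given the key $y$ and $Y_T=x_T$.

Conditionally on $\theta=\theta^r$, generate $A_i\cup K$ with $J_r$ first, and apply Lemma 6 to $g_{A_i}$. By (4) and (F2), each influence is at most a constant, depending on $\sigma'$, times the corresponding covariance. Choosing $\ell$ large and then $\tau$ small makes

$$\overline{\mathbb E}\,|g_{A_i}(y^r,x^r)-g_S(y^r,x^r)|\tag{6}$$

as small as we wish. Here $x^r$ has the law of $Y_A$ given the key $y^r$.

We also need to bound

$$\chi=\sum_{k\in K}\mathbb E\,\mathrm{Cov}\Big(X_i+\sum_{j\in S}Y_j,\,Y_k\,\Big|\,\theta\Big).$$

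Bound $1\{j\in J_r\}$ by its covariance divided by $\tau$. Given $v_1,\dots,v_t$, the node $i$ is independent of the sites in $K$. Lemma 4(b) therefore gives $\overline{\mathbb E}\chi\le Q+N\Lambda M\sigma^{-4}/\tau$. Also $\overline{\mathbb E}|S|\le NQ/\tau$. For a large constant $Q'$, we have $|S|,\chi\le Q'$ outside an event of arbitrarily small probability.

*Step 3: removing the dependence on $U$.* Fix $i$, the sites and the references, with $|S|,\chi\le Q'$. Put $W=(X_i,Y_S)$, and let $\psi$ range over the indicators $1\{W\ge x\}$.

Build $S'\subseteq K$ starting from the empty set. Call a value of $Y_{S'}$ *bad* if $\mathrm{Cov}(\psi,Y_k|Y_{S'})>\tau'$ for some $\psi$ and some $k\in K$. While bad values have probability above $\tau'$, add one such $k$ for each bad value. Each round raises $\sum_\psi\mathrm{Var}\,\mathbb E[\psi|Y_{S'}]$ by at least $\tau'^3$. So $|S'|$ is bounded in terms of $Q'$ and $\tau'$.

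Now realize the true data as follows. Draw $\omega$. Generate $Y_K$ given $\omega$ from $U$, with $S'$ first, and put $y=(\theta,Y_K)$. Draw $(X,Y_A)$ from its law given $y$ alone. The vector $U'=U_{K\setminus S'}$ is independent of $(\omega,Y_{S'})$.

For each value of $(Y_{S'},c_i)$, the function $f(U')=\mathbb E[\psi|Y_{S'},c_i,U']$ is non-increasing. Apply (4) and (F2) to the increasing function $\mathbb E[\psi|y]$, under the law of $(\omega,Y_K)$. This gives

$$\mathbb E\,\mathrm{Inf}_k\le6\,\mathbb E\,\mathrm{Cov}(\psi,Y_k|\theta),\qquad\mathbb E[\mathrm{Inf}_k|Y_{S'}]\le6\,\mathrm{Cov}(\psi,Y_k|Y_{S'}).$$

The first bounds sum to at most $6\chi$, because $X_i+\sum_{j\in S}Y_j-\psi$ is increasing. By the second, all influences are at most $6\sqrt{\tau'}$, unless $Y_{S'}$ is bad or $c_i$ has conditional probability below $\sqrt{\tau'}$. These exceptions have probability at most $\tau'+(1+1/w)\sqrt{\tau'}$.

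Lemma 6 with $J=\emptyset$ shows that $\mathbb E\,\mathrm{Var}f\to0$ as $\tau'\to0$. The indicators $\psi$ span all functions of $W$. Hence replacing $U'$ by an independent copy changes the law of $(W,Y_{S'},c_i,U')$ by an arbitrarily small total variation distance.

*Step 4: the predictor.* Let $r$ be the first reference with $m_i(\theta^r)\in c_i$. None exists with probability at most $(1+1/w)/N$.

Let $\hat y$ equal $\theta^r$ on the first $t$ positions, $Y_k$ on $S'$, and $1\{U_k\le\beta_k^+(\omega^r)\}$ on $K\setminus S'$. Put $\Phi=g_S(\hat y,Y_A)$. With the references fixed, $\Phi$ is a function of $(Y_S,Y_{S'},c_i,U')$.

The keys $y,y^r,\hat y$ all lie between $y^-$ and $y^+$. Generate the observations in $A$ given each of $y^-,y,y^r,y^+$, using common fresh uniforms. The results satisfy $x^-\le Y_A\le x^+$ and $x^-\le x^r\le x^+$. For *every* $T$, the interval $[g_T(y^-,x^-),g_T(y^+,x^+)]$ has conditional expected length $\mathrm{gap}_r$. Apply this with $T=A_i$ and $T=S$ along the chain

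$$g_{A_i}(y,Y_A),\quad g_{A_i}(y^r,x^r),\quad g_S(y^r,x^r),\quad\Phi.$$

We obtain $\mathbb E|g_{A_i}(y,Y_A)-\Phi|\le2w+\mathrm{err}$ with $\mathrm{err}\ge0$. The mean of $\mathrm{err}$ is at most $(1+1/w)/N$, plus $2N$ times (5), plus $N$ times (6).

Consequently, $\mathbb E[(X_i-a)1\{\Phi>a\}]\ge u_i(a;A_i)-2w-\mathrm{err}$ for every $a$. After $U'$ is replaced by an independent copy, the left side is at most $u_i(a;Y_{S\cup S'},c_i)$. Choose the constants so that all errors other than $2w$ have total mean at most $w^2$. Markov's inequality completes the proof. The requirement on $M$ involves only $w$ and $\sigma$. ∎

### C. Proof of Lemma 2

By Lemma 4(c), there is $T\in[n_0\sigma^{-4},4n_0\sigma^{-4}]$ with $\overline{\mathbb E}|m_i(A,\mathcal F_T)-m_i(T)|\le\sigma$. Also, $u_i(a;\mathcal F_T)-u_i(a;\mathcal F_t)$ is at most the probability that exactly one of $m_i(t),m_i(T)$ exceeds $a$. We bound this crossing probability.

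For $\theta\in\{0,1\}^t$, let $Y^\theta$ start with $\theta$ and be generated from $U$ afterwards. Superscripts indicate the corresponding posterior quantities. Put

$$\alpha^\theta(s)=\sigma^2C^\theta_{i,v_{s+1}}(s)^2.$$

Let $\theta,\theta'$ be independent copies of $\mathcal F_t$, sharing the sites and $U$. Put $d_i(s)=m_i^{\theta'}(s)-m_i^\theta(s)$. By (3), $\sum_s\overline{\mathbb E}\alpha^\theta(s)\le1$. The martingales below refer to revealing the pairs $(v_s,U_s)$ one at a time.

*Step 1: order is nearly preserved.* Fix $s_1\ge t$. Let $Y^\sharp$ equal $Y^\theta\vee Y^{\theta'}$ up to time $s_1$ and be generated from $U$ afterwards. By (F1) it dominates both sequences at all times. Put

$$e_i=m_i^\sharp(s_1)-\big(m_i^\theta(s_1)\vee m_i^{\theta'}(s_1)\big)\ge0.$$

The guides of $Y^\theta$ and $Y^{\theta'}$ each cost at most $t$, so their maximum costs at most $2t$. Since $m_i^\theta\vee m_i^{\theta'}$ is a submartingale, the average entry of $Y^\sharp$ up to $s_1$ has mean at most $t/s_1+\kappa+\sigma\overline{\mathbb E}[m_i^\theta(s_1)\vee m_i^{\theta'}(s_1)]$. Lemma 4(a) gives

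$$\overline{\mathbb E}e_i\le2\sigma^{-1}\sqrt{t/s_1}.\tag{7}$$

After $s_1$, the difference $d_i$ is at most the nonnegative martingale $m_i^\sharp-m_i^\theta$, which starts at $e_i+d_i(s_1)_+$. Take $s_1=Mt$. The plateau property and Doob's inequalities give

$$\overline{\mathbb P}\Big(d_i(t)\le0,\ \sup_{s\ge t}d_i(s)\ge2\sigma\Big)\le C\sigma^{-2}M^{-1/2}.\tag{8}$$

*Step 2: tied copies have comparable covariances.* We claim that

$$\sum_s\overline{\mathbb E}\big[\alpha^\theta(s)1\{|d_i(s)|\le2\sigma,\ \alpha^{\theta'}(s)\le\alpha^\theta(s)/64\}\big]\le C\sigma.\tag{9}$$

On this event, (3) shows that the squared increment of $d_i$ is at least $\alpha^\theta(s)/4$. Let $\phi(0)=\phi'(0)=0$ and $\phi''=1_{[-4\sigma,4\sigma]}$. The martingale $d_i$ has increments at most $2\sigma$. So $\overline{\mathbb E}\phi(d_i)$ grows by at least half the expected sum of the squared increments made while $|d_i|\le2\sigma$. Since $0\le\phi(d_i)\le4\sigma$, (9) follows.

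*Step 3: correlated nodes order the copies alike.* Cut the times from $Mt$ onwards into blocks $[s_0,2s_0)$. Cut each block into windows of length $\lceil\lambda s_0\rceil$, the last possibly shorter, where $\lambda=(t/s_0)^{1/4}$. Let $\bar s$ be the start of the window containing $s$. We claim that

$$\sum_{s\ge Mt}\overline{\mathbb E}\big[\alpha^\theta(s)1\{d_i(s)\ge2\sigma,\ d_{v_{s+1}}(\bar s)\le0\}\big]\le C\sigma^{-2}M^{-1/16}.\tag{10}$$

Flipping all bits then gives the same bound with $-d$ in place of $d$.

Fix a window starting at $s_1$, and define $Y^\sharp$ as in Step 1. Let $Z$ equal $Y^\theta$ up to $s_1$ and $Y^\sharp$ afterwards. Then $Y^\theta\le Z\le Y^\sharp$. Put $\delta_k=m_k^Z-m_k^\theta\ge0$. By (3), $\delta_k$ is a submartingale that starts at zero and has one-step drift at least

$$\sigma^2\sum_i\pi_iC_{ik}^Z\,(m_i^\sharp-m_i^Z).$$

Condition on the history up to $s_1$, and suppose $d_k(s_1)\le0$. Then $\delta_k$ is dominated by a martingale that starts at $e_k$. Its total expected drift is therefore at most $e_k$. Since $0\le\delta_k\le1$ and the drift is nonnegative, its expected sum of squared increments is also at most $e_k$.

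If the next site is $i$, then (3) gives $\sigma C_{ik}^\theta\le|\delta_k(s+1)-\delta_k(s)|+4\sigma C_{ik}^Z$. Hence

$$\sigma^2(C_{ik}^\theta)^2\le2(\delta_k(s+1)-\delta_k(s))^2+8\sigma^2C_{ik}^Z.$$

Moreover, $d_i\ge2\sigma$ and $\delta_i\le\sigma$ imply $m_i^\sharp-m_i^Z\ge\sigma$. So the sum over the window of

$$\sum_i\pi_i\sigma^2(C_{ik}^\theta)^21\{d_i\ge2\sigma,\ \delta_i\le\sigma\}$$

has conditional expectation at most $10e_k/\sigma$. Average over $k\sim\pi$, use (7), and sum over the at most $2/\lambda$ windows of the block. The terms of (10) with $\delta_i\le\sigma$ contribute at most $C\sigma^{-2}\lambda$ per block.

For the remaining terms, $Z$ overwrites at most $2\lambda s_0$ entries of $Y^\theta$. Lemma 4(a) gives $\overline{\mathbb P}(\delta_i(s)>\sigma)\le C\sigma^{-2}\sqrt\lambda$. By Cauchy–Schwarz and Lemma 4(b), these terms contribute at most

$$\sigma^2\sum_{s_0\le s<2s_0}\overline{\mathbb E}\big[\xi_i^\theta(s)1\{\delta_i(s)>\sigma\}\big]\le C\sigma^{-1}\lambda^{1/4}.$$

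Summing over the blocks proves (10).

*Step 4: other nodes rarely reproduce an opaque event.* For any event $F$, build a set $D$ by adding a node $j$ whenever $\mathbb E\,\mathrm{Cov}(X_j,1_F|X_D)>\eta/2$. Each addition raises $\mathrm{Var}\,\mathbb P(F|X_D)$ by at least $\eta^2$, so $|D|\le\eta^{-2}$. For $i\notin D$, every event $F'$ with $\mathbb P(F\triangle F')\le\eta/2$ is $\eta$-screened.

Fix the sites, $U$, a node $k$ and a time $\bar s$. The events $F_z=\{\theta:m_k^\theta(\bar s)>z\}$, $z\in\mathbb R$, form a chain. At most $5/\eta$ of them approximate all the others within probability $\eta/4$. So, apart from at most $5\eta^{-3}$ *exceptional* nodes $i$, every opaque level $a$ satisfies

$$\mathbb P(F_z\triangle F)>\eta/4\quad\text{for all }z,\qquad\text{where }F=\{m_i(t)>a\}.$$

Take the largest $F_z$ with $\mathbb P(F\setminus F_z)\ge\eta/8$ and the smallest with $\mathbb P(F_z\setminus F)\ge\eta/8$. Every member of the chain lies inside the first or contains the second. Hence the probability that some $F_z$ agrees with $F$ on $N-1$ independent copies of $\theta$ is at most

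$$2e^{-\eta(N-1)/8}.\tag{11}$$

*Step 5: no crossing.* Put $\gamma=\sigma^{1/7}$, $N=\lceil1/\gamma\rceil$ and $g=\gamma^2$, so that $g\ge8\sigma$ for small $\sigma$. Run $N$ independent copies $\theta^1,\dots,\theta^N$ with common sites and $U$.

Fix $i\in B$ and an opaque level $a$. Call copy $l$ *high* if $m_i^l(t)>a$, and *low* otherwise. Discard the event that some copy starts within $g$ of $a$. Its probability integrates over $a$ to at most $2Ng$.

Stop when a copy comes within $g/2$ of $a$, when some ordered pair realizes the event in (8), or at time $T$. Suppose the first condition occurs without the second. Then the initially lowest high copy or the initially highest low copy has moved by at least $g/4$. By Chebyshev's inequality, it suffices to bound the expected squared increments of these two copies before stopping. By symmetry, consider the initially lowest high copy $j$.

The steps before $Mt$ contribute at most $N/M$. Consider a later step $s$, before stopping, with next site $k$. Set aside the following two cases.

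- Some copy $l$ has $|m_i^l-m_i^j|\le2\sigma$ and $\alpha^l\le\alpha^j/64$. By (9), such steps contribute at most $CN^2\sigma$.
- Some copy $l$ with $\alpha^l\ge\alpha^j/64$ is the first member of a pair counted in (10) or in its flipped version. Such steps contribute at most $CN^3\sigma^{-2}M^{-1/16}$.

In every other step, each high copy $l$ has a larger $m_k(\bar s)$ than each low copy. To see this, note that $m_i^l>m_i^j-2\sigma$, and that high and low copies differ in $m_i$ by at least $g$. If $|m_i^l-m_i^j|\le2\sigma$, then $\alpha^l>\alpha^j/64$, and the second case being excluded puts $l$ above every low copy. This covers $l=j$. Otherwise $m_i^l>m_i^j+2\sigma$, and the same exclusion gives $m_k^l(\bar s)>m_k^j(\bar s)$.

In these steps, then, some $F_z$ agrees with $F$ on all copies. Sum over all $N$ possible values of $j$. For fixed $j$, the weight $\alpha^j(s)$ is independent of the other copies given the sites and $U$. By (11), these steps contribute at most

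$$CNe^{-\eta(N-1)/8}+CNT\eta^{-3}\max_{i\in B}\pi_i.$$

The second term accounts for the exceptional nodes.

Altogether, the integrated crossing probability is at most

$$2Ng+\frac{CN^2}{\sigma^2\sqrt M}+\frac C{g^2}\Big[\frac NM+N^2\sigma+\frac{N^3}{\sigma^2M^{1/16}}+Ne^{-\eta(N-1)/8}+N\eta^{-3}\sigma^{96}\Big].$$

For small $\sigma$ this is at most $C\sigma^{1/7}\le\sigma^{1/8}-\sigma$. ∎

### D. Proof of Lemma 3

By Lipschitz continuity and a union bound, it suffices to treat one level $a$. Assume $\epsilon\le1$. Call $(B,A)$ a *$v$-pair* if both sets are nonempty, $A$ consists of observations of strength at most $1/2$, and

$$u_i(a;A)\ge u_i^L(a)+v\quad\text{for all }i\in B.$$

Its *ratio* is $|B|/|A|$. We must bound the ratio of $\epsilon$-pairs. Fix $w\le\epsilon/20$, $\eta=w^3$ and $R=2^{10}$.

**Claim 1.** *There are constants $L\ge\eta^{-2}$ and $K_1$ with the following property. Let $(B,A)$ be an $\epsilon/2$-pair and $(B,A^*)$ a $3\epsilon/4$-pair, with $|A|\le|A^*|\le|B|/K_1$. Then there is an $\epsilon/2$-pair $(B',A')$ with $B'\subseteq B$, $|B'|\ge|B|/2$ and $|A'|\le|A|/R$.*

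*Proof:* Choose $\sigma$ small enough for Lemma 2, with $\sigma^{1/8}\le w^2/20$. Choose $M$ large enough for Lemmas 1 and 2, and let $K_1=\sigma^{-100}$.

Take $L\ge RM^{3M}$. Some node of $B$ is not observed by $A$, so $|A|>L$. Let $\pi$ be the average of the uniform law on $B$ and the empirical law of the nodes observed by $A$. There is an $M$-plateau $t$ with $t\ge|A|/(2RM^{3M})$ and $M^3t\le|A|/R$. Put $\mathcal G=(A,A^*,\mathcal F_{M^3t})$, and use a uniformly shifted $w$-grid.

Apply Lemma 1 with $A_i=A$ and $\Lambda=4RM^{3M}$. Apply Lemma 2 to $A\cup A^*$ and the nodes of $B$ not observed by $A$. By Markov's inequality, for some sites and some shift, at least half of the nodes $i\in B$ have three properties:

- They are observed neither by $A$ nor by $\mathcal F_{M^3t}$.
- They satisfy the conclusion of Lemma 1.
- They satisfy $u_i(b;\mathcal G)\le u_i(b;\mathcal F_t)+w$ at every opaque grid point $b$.

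We show that each such node has an opaque grid point within $w$ of $a$. This gives $u_i(a;\mathcal F_t)\ge u_i(a;A^*)-2w$, which proves the claim with $A'=\mathcal F_t$.

Suppose there is no such point. Let $b^-<a<b^+$ be the nearest opaque grid points, and put

$$F^+=\{m_i(t)>b^+-w\},\qquad F^-=\{m_i(t)>b^-+w\}.$$

If $b^+$ does not exist, take $F^+$ empty. If $b^-$ does not exist, take $F^-$ to be the whole space. Let $F$ attain $u_i(a;Y_J,c_i)$. Replacing $F$ by $F\cup F^+$ lowers its value by at most

$$\mathbb E[(b^+-X_i)1_{F^+\setminus F}]=\mathbb E[(X_i-b^+)1_{F^+\cap F}]-\mathbb E[(X_i-b^+)1_{F^+}].$$

This is at most $u_i(b^+;\mathcal G)-u_i(b^+;\mathcal F_t)+w\le2w$. Intersecting with $F^-$ likewise costs at most $2w$.

The resulting event is determined by $Y_J$ and by the events $\{m_i(t)>b\}$ for grid points $b$ strictly between $b^-$ and $b^+$. At most $1/w$ of these events are nontrivial, and they are increasing and screened. Let $D$ be the union of their screening sets. By (F2) and (F3), adding these events to $(Y_J,X_D)$ changes $m_i$ by at most $\sqrt{\eta/w}=w$ in $L^2$.

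Take $L$ at least the bound on $|J|+|D|$. An observation is no more informative than the node it observes, so $u_i(a;A)\le u_i^L(a)+8w$. This contradicts $i\in B$. ∎

Claim 1 shrinks $A$ but keeps only the advantage $\epsilon/2$. The next claim restores almost all of the original advantage.

**Claim 2.** *There is an absolute $c>0$ such that the following holds for all large $\rho$. Let $(B,A)$ be an $\epsilon/2$-pair and $(B,A^*)$ a $v$-pair, with $\rho|A|\le|A^*|\le|B|/\sqrt\rho$. Then there is a $(v-(\log\rho)^{-c})$-pair $(B',A')$ with $|B'|\ge|B|/2$ and $|A'|\le\rho|A|$.*

*Proof:* Let $M=\lfloor\sqrt{\log\rho}\rfloor$ and $\sigma=M^{-1/100}$, and let $\pi$ be uniform on $B$. There is an $M$-plateau $t\ge M|A|$ with $M^3t\le\rho|A|$. Lemma 4(c) gives $\overline{\mathbb E}(u_i(a;A)-u_i(a;\mathcal F_t))_+\le\sigma$.

Apply Lemma 2 to $A^*$. For some sites, at least half of $B$ has $u_i(a;\mathcal F_t)\ge u_i^L(a)+3\epsilon/8$ and has the integral in Lemma 2 at most $4\sigma^{1/8}$.

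A level $b$ that is not opaque satisfies $u_i(b;\mathcal F_t)\le u_i^L(b)+\eta$, by the definition of screening. So for these nodes, all levels within $\epsilon/8$ of $a$ are opaque. The integrand is nonnegative and 1-Lipschitz, so its value at $a$ is at most $3\sigma^{1/16}$. Take $A'=\mathcal F_t$. ∎

Now let $(B,A^*)$ be a $v$-pair with $v\ge3\epsilon/4$ and large ratio $\rho$. Apply Claim 1 $\lfloor\frac12\log_2\rho\rfloor$ times, starting from $A=A^*$. The set of nodes keeps size at least $\sqrt\rho\,|A^*|$, while $|A|$ falls to at most $|A^*|\rho^{-4}$. Claim 2 then gives a $(v-(\log\rho)^{-c})$-pair of ratio at least $\rho^2$.

If $\rho_0$ is large, then $\sum_{j\ge0}(2^j\log\rho_0)^{-c}\le\epsilon/4$. Starting from an $\epsilon$-pair of ratio at least $\rho_0$, we could therefore square the ratio indefinitely. This is impossible, since every ratio is at most $|V|$. ∎

### E. Proof of Theorem 1

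*Binary case.* Fix any order of the nodes and any $\gamma>0$. We show that there is $b\le\gamma p$ such that, if $Z$ consists of $b$ independent uniform nodes, then

$$\mathbb E\sum_i\min_{D\subseteq(S_i\cup Z)\setminus i,\ |D|\le L(\gamma)}H(X_i|X_D)\le H(X)+3\gamma p.\tag{12}$$

We may assume $P>0$, by replacing $X$ with observations whose strength tends to one. We may also assume that $p$ is large, since (12) is trivial when $p\le L$.

Let $A=(\widetilde X_j)_{j\in V}$ contain one observation of each node, with error probability $\kappa'>0$ satisfying $h(\kappa')\le\gamma$. Let $A_i$ be the observations of the predecessors of $i$. Symmetric noise increases binary entropy, so

$$\sum_iH(X_i|A_i)\le\sum_iH(\widetilde X_i|A_i)=H(\widetilde X)\le H(X)+\gamma p.\tag{13}$$

Use a stream with uniform $\pi$ and $\sigma=1/2$. Choose $w$ small in terms of $\gamma$, and then $\gamma'$ small in terms of $w$. Let $\rho_0,L_0$ come from Lemma 3 with accuracy $\gamma'$, and then choose $M$ large. There is an $M$-plateau with $M^3t\le\gamma'p$ and $t\ge p/\Lambda$, for a constant $\Lambda$. Put $b=(M+1)t$ and $Z=\{v_1,\dots,v_b\}$.

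Apply Lemma 3 to the marginal on $Z\cup\{i\}$ and to the observations $\mathcal F_t$. The nodes $i,v_{t+1},\dots,v_b$ are exchangeable. So, except with probability $\gamma'+\rho_0/M$, the node $i$ lies outside $Z$ and satisfies the conclusion of that lemma. In that case, for each $a$, some event $F_a$ depending on at most $L_0$ nodes of $Z$ has value at least $u_i(a;\mathcal F_t)-\gamma'$.

Put $\zeta=\mathbb E|m_i(X_Z,\mathcal F_t)-m_i(t)|$. Lemma 4(c) on $[b,M^3t)$ and the plateau property give $\overline{\mathbb E}\zeta^2\le C/M$. Moreover,

$$\mathbb E\big[|m_i(t)-a|\,1_{F_a\triangle\{m_i(t)>a\}}\big]\le\gamma'+\zeta.$$

Splitting according to whether $|m_i(t)-a|\le\sqrt{\gamma'+\zeta}$ gives

$$\int_0^1\mathbb P\big(F_a\triangle\{m_i(t)>a\}\big)\,da\le3\sqrt{\gamma'+\zeta}.$$

Use a uniformly shifted $w$-grid. With probability at least $1-w$, we have $i\notin Z$, and $c_i$ agrees with a function of at most $L_0/w$ nodes of $Z$ outside an event of probability $w$. Combine this with Lemma 1. With probability at least $1-2w$, some $D\subseteq(S_i\cup Z)\setminus i$ of bounded size satisfies $u_i(a;X_D)\ge u_i(a;A_i)-4w$ for all $a$.

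Every $u_i(a;\cdot)$ lies between $(\mathbb EX_i-a)_+$ and $(1-a)\mathbb EX_i$. Any two such values therefore differ by at most $a(1-a)$. Since $h''(a)=-1/(a(1-a))$,

$$H(X_i|X_D)-H(X_i|A_i)=\int_0^1\frac{u_i(a;A_i)-u_i(a;X_D)}{a(1-a)}\,da\le\int_0^1\sqrt{\frac{4w}{a(1-a)}}\,da\le7\sqrt w.$$

With (13), this proves (12).

*Part 1.* Label each alphabet $0,\dots,|\mathcal X|-1$ according to (TP). Encode $X_i$ by the bits $1\{X_i\ge c\}$, $c\ge1$. This encoding preserves $\vee$ and $\wedge$, so the bits satisfy (TP).

Order the nodes at random, list the bits of each node consecutively, and apply (12). Move the nodes that own bits of $Z$ to the front, in random order. The new order is still uniform. Each moved node contributes at most $\log|\mathcal X|$. For any other node $i$, let $D$ consist of the other nodes that own parents of its bits. They precede $i$, and the chain rule bounds $H(X_i|X_D)$ by the sum of the corresponding terms in (12). Taking $\gamma$ small proves part 1.

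*Part 2.* Let $H_r$ be the mean of $H(X_i|X_T)$ over a uniform node $i$ and a uniform $r$-subset $T$ of $V\setminus i$. Define $H_r^L$ in the same way, using the best subset of $T$ of size at most $L$. Part 1 with accuracy $\gamma^2$ says that $\sum_{r<p}(H_r^L-H_r)\le\gamma^2p$. The terms are nonnegative, so some $r\ge p-\lceil\gamma p\rceil$ has $H_r^L\le H_r+\gamma$.

It remains to compare $H_r$ with $H_{p-1}$. By (F3), adding a random node $k$ to $T$ lowers the mean of $\sum_c\mathrm{Var}(1\{X_i\ge c\}|X_T)$ by at most the mean of $\mathrm{Cov}(X_i,X_k|X_T)$. By (F2), the latter is at most its value at $|T|=\lfloor p/2\rfloor$.

At that size, estimating $\sum_jX_j$ from the sample $T$ shows that its mean conditional variance is at most $C|\mathcal X|^2p$. So the mean covariance is at most $C|\mathcal X|^2/p$. The last $\gamma p$ nodes therefore change the conditional probabilities of $X_i$ by $O(\gamma)$ in mean square. By uniform continuity of entropy, $H_r-H_{p-1}\to0$ as $\gamma\to0$, uniformly in $P$ and in large $p$. ∎

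### F. Proof of Theorem 2

Each addition lowers an empirical entropy by more than $\nu/2$. This gives the size bound, as in [3, Lemma 6], and hence the run-time.

By Hoeffding's inequality and a union bound, $K\log p$ samples estimate all marginals on at most $2+2\log|\mathcal X|/\nu$ nodes to any fixed accuracy, with any fixed probability below one. On this event, $S=\widehat N(i)$ satisfies $I(X_i;X_j|X_S)\le\nu$ for all $j\in S_i$. By Pinsker's inequality, every threshold bit of $X_i$ has expected covariance at most $\sqrt\nu$ with every threshold bit of $X_j$, given $X_S$.

Let $D\subseteq S_i$ have size at most $L$. Applying (F3) given $X_S$ yields

$$\mathbb E\,\mathrm{Var}\big(\mathbb P(X_i\ge c\,|X_{S\cup D})\,\big|\,X_S\big)\le|\mathcal X|L\sqrt\nu.$$

If $\nu$ is small in terms of $\epsilon$, $L$ and $|\mathcal X|$, uniform continuity gives

$$H(X_i|X_S)\le H(X_i|X_{S\cup D})+\epsilon/4\le H(X_i|X_D)+\epsilon/4.$$

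Now apply Theorem 1 with accuracy $\epsilon/4$. This proves part 2.

For part 1, the log-loss of each fitted factor is at most $\log(|\mathcal X|/\nu)$. Its empirical mean is at most $\widehat H(X_i|X_S)-\log(1-\nu)$. On the event above, its true mean is therefore at most $H(X_i|X_S)+\epsilon/4$. The complementary event contributes at most $\epsilon p/4$ when $K$ is large. Summing over $i$ and subtracting $H(X)$ completes the proof. ∎

### G. Proof of Theorem 3

Part 1 follows from Fact 1, the closure of (TP) under marginals, and Theorem 2.

For part 2, let $P$ be drawn from a prior, and let $X^{(1)},\dots,X^{(n+1)}$ be samples from it. Every estimator based on the first $n$ samples satisfies

$$\mathbb E\,\mathrm{KL}(P\|\widehat Q)\ge H(X^{(n+1)}|X^{(1)},\dots,X^{(n)})-\mathbb EH(P).\tag{14}$$

Let $G,a,b$ violate (2), with $G(a,a)>0$. Use unary factors to restrict all variables to $\{a,b\}$ and to rescale $G$ so that $G(a,a)=G(a,b)=G(b,a)=1>G(b,b)$. Powers of $G$ converge to the constraint that two variables are not both $b$.

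Take any list of words $c^1,\dots,c^k\in\{a,b\}^p$, and let $|c^j|$ count the letters $b$ in $c^j$. Introduce hidden nodes $z_1,\dots,z_k$. Impose the constraint on each pair of hidden nodes, and on $(z_j,x_i)$ whenever $c_i^j=a$. Give $x_i=b$ weight $\lambda$, and give $z_j=b$ weight $\lambda^{p+1-|c^j|}$. As $\lambda\to\infty$, the visible law tends to the uniform law on the list. So that law is a limit of members of $\mathcal M_p(\Gamma)$.

Choose $k=\lfloor2^{p/2}\rfloor$ independent uniform words. Then $H(P)\le\frac p2\log2$. Since $n\le k/4$, the next sample comes from an unused position of the list with probability at least $3/4$, and in that case it is uniform. The right side of (14) is thus at least $\frac p4\log2>p/6$. It is continuous in the finitely many laws involved, so the bound $p/6$ also holds for sufficiently close members of $\mathcal M_p(\Gamma)$. ∎

### H. Proof of Proposition 1

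Let the first $p/2$ bits be independent and uniform, and let the others copy them through a uniformly random matching. Each such law satisfies (TP) and has entropy $\frac p2\log2$.

The samples divide the nodes into at most $2^n$ classes of identical columns. The posterior is uniform on the matchings that respect these classes. Given the first half of a new sample, its second half is uniform among the strings with the same number of ones in each class. Its conditional entropy is therefore at least $\frac p2\log2-2^n\log(p+1)$. Apply (14). ∎
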